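# An Elementary Correctness Proof for the Distributed Simplex Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the correctness theorem for the Distributed Simplex algorithm of Bürger, Notarstefano, Bullo and Allgöwer. We order the bases of a possibly degenerate linear program by a matrix attached to each of them. One linear identity then shows that every basis contains an entering column for every worse basis. On an asynchronous, jointly strongly connected network, agreement in finite time follows by looking at the agents that end with the worst basis. For a sufficiently large big-M constant, the agents find a common optimal basis of a solvable problem, report an unbounded problem, and detect an infeasible problem provided that its dual is feasible. This last proviso is missing from the original statement, which is false without it. A second run with zero costs removes it.

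*Key words:* Distributed Simplex, Degenerate Linear Programs, Lexicographic Pivoting, Asynchronous Networks.

## 1 Introduction

In many multi-agent systems the data of an optimization problem are spread over processors that can talk only to their neighbors. If the problem has several optimal solutions, as assignment problems often do, it is not enough for each processor to find one of them. All processors must select the same one.

Notarstefano and Bullo [8] addressed this task for abstract programs with their constraints consensus algorithm; see [3] for an adaptation to convex programs and [9] for a survey. For linear programs in standard form, Bürger, Notarstefano, Bullo and Allgöwer [2] introduced the Distributed Simplex algorithm, in which agents exchange bases and apply the lexicographic pivot rule of Jones, Kerrigan and Maciejowski [7]. Their main result [2, Theorem 5.1] asserts that, in finite time, the agents agree on an optimal basis or recognize unboundedness or infeasibility. Its proof combines a perturbed objective, a network-wide Lyapunov function, a reachability theorem for pivot sequences [5], and an argument along directed paths.

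The contribution of this paper is a simpler proof, which uses only linear algebra and the finiteness of the set of bases. We put all lex-feasible bases, together with the unboundedness symbol, in one total order. Pivots descend in this order, and an agent that hears from an agent in a lower state must descend. Agreement follows at once, by the same argument for solvable, unbounded and infeasible problems. The proof needs no uniform connectivity and allows arbitrary finite delays.

Two points in the statement of [2] need care. First, the big-M constant must be large relative to the constraint matrix as well as the costs. Second, the infeasibility claim is false when the dual problem is also infeasible. We prove that claim in all other cases and show that it fails in every excluded one.

Several ingredients are borrowed. The outline, in which monotone states become constant and connectivity makes them equal, is that of [8]. Matrix-valued variables with lex-positive rows are due to Dantzig, Orden and Wolfe [4], and lexicographic reduced costs appear in Isermann [6]. The expansion in edge directions and the large-M reasoning are textbook material [1, Chapter 3]. What we add is their combination into one comparison of bases, which replaces the auxiliary results of the earlier proofs.

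Section 2 fixes the model, and Section 3 proves the comparison lemma. Section 4 contains the algorithm, the theorem and its proof. Section 5 treats the limits of the big-M initialization.

## 2 Problem and Network Set-Up

We study the linear program

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge 0, \tag{1}$$

with $A\in\mathbb R^{d\times n}$. Changing the signs of rows if necessary, we take $b\ge0$. A *descent ray* of (1) is a vector $\rho\ge0$ with $A\rho=0$ and $c^T\rho<0$. By Farkas' lemma, a descent ray exists exactly when the dual of (1) is infeasible. Our proofs work directly with rays and do not use this fact.

*Columns:* As in [2], the columns $[c_j,A_j^T]^T$ form a set $\mathbb H$ of $n$ distinct vectors. It is partitioned into sets $\mathbb P^{[1]},\dots,\mathbb P^{[N]}$, and agent $i$ permanently stores $\mathbb P^{[i]}$.

For a constant $M>\max\{0,c_1,\dots,c_n\}$, we adjoin $d$ *artificial columns*, each consisting of the cost $M$ and one unit vector of $\mathbb R^d$. They form the set $\mathbb B_M$. We number the $m=n+d$ columns in lexicographic order and identify each column with its number. Only the fact that all agents use the same order will matter.

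We write $\bar c$ and $\bar A$ for the enlarged cost vector and matrix. Vectors of (1) are regarded as elements of $\mathbb R^m$ with zero artificial entries.

*Network:* An edge $(j,i)$ of the digraph $\mathcal G_c(t)$ means that agent $j$ sends its state to agent $i$ at time $t\in\mathbb R_{\ge0}$.

**Assumption 2.1 (Joint Strong Connectivity)** *For every $t$, the union of the digraphs $\mathcal G_c(\tau)$, $\tau\ge t$, is strongly connected. Every agent performs updates at arbitrarily late times, and every message is eventually used in an update of its recipient.* □

This covers the model of [2], where the union over each time window of a fixed length $T_c$ is strongly connected and messages are processed on arrival.

## 3 Centralized Comparison of Degenerate Bases

A row vector $\xi$ is *lex-positive*, written $\xi\succ0$, if it is nonzero and its first nonzero entry is positive. We write $\xi\succeq0$ if $\xi\succ0$ or $\xi=0$. The $h$-th row of a matrix or column vector $Z$ is denoted by $Z_h$.

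A *basis* is a set $\mathbb B$ of $d$ columns, original or artificial, for which the submatrix $\bar A_B$ is invertible. It determines the following objects.

- The matrix $X(\mathbb B)\in\mathbb R^{m\times(d+1)}$ is the solution of $\bar AX=[b,I]$ whose rows outside $\mathbb B$ vanish. Its first column is the basic solution $x(\mathbb B)$.
- For $h\notin\mathbb B$, the *edge direction* $r(\mathbb B,h)\in\mathbb R^m$ is the solution of $\bar Ar=0$ that has $r_h=1$ and vanishes outside $\mathbb B\cup\{h\}$.

The basis is *lex-feasible* if $X(\mathbb B)_h\succ0$ for all $h\in\mathbb B$. In that case $x(\mathbb B)\ge0$. Since $b\ge0$, the basis $\mathbb B_M$ is lex-feasible.

The identity behind the proof is

$$\bar AZ=0\quad\Longrightarrow\quad Z=\sum_{h\notin\mathbb B}r(\mathbb B,h)\,Z_h . \tag{2}$$

It holds because the difference of the two sides is annihilated by $\bar A$ and has zero rows outside $\mathbb B$.

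**Definition 3.1 (Cost-First Order)** *For a matrix or column vector $Z$ with $m$ rows, write $Z\sqsupset0$ if $Z\neq 0$ and the first nonzero entry of*

$$\begin{bmatrix}\bar c^{\,T}Z\\ Z\end{bmatrix},$$

*read row by row, is positive. Write $Y\sqsubset Z$ if $Z-Y\sqsupset0$.* □

This is a total order on matrices of a given size, and sums of positive elements are positive. Moreover, for a column vector $r$ and a row vector $\xi$,

$$\xi\succ0\quad\Longrightarrow\quad r\xi\ \text{ has the same sign as } r. \tag{3}$$

Indeed, the first nonzero row of the bordered matrix of $r\xi$ is $\xi$ times the first nonzero entry of the bordered vector of $r$.

A lex-feasible basis is the set of nonzero rows of its matrix. We may therefore order these bases totally by setting $\mathbb B\sqsubset\mathbb B'$ when $X(\mathbb B)\sqsubset X(\mathbb B')$. We place the symbol `null`, which signals unboundedness, below all of them.

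A column $e\notin\mathbb B$ *improves* $\mathbb B$ if $r(\mathbb B,e)\sqsubset0$. Otherwise $r(\mathbb B,e)\sqsupset0$, since this vector is nonzero. A lex-feasible basis is *lex-optimal* if no column of $\mathbb H$ improves it.

Let $e$ improve the lex-feasible basis $\mathbb B$, and put $r=r(\mathbb B,e)$. The operation `Pivot`$(\mathbb B,e)$ returns `null` if $r\ge0$. Otherwise it returns $(\mathbb B\cup\{e\})\setminus\{\ell\}$, where $\ell$ lexicographically minimizes $X(\mathbb B)_j/(-r_j)$ over all $j$ with $r_j<0$. Apart from the padding with zeros, these are the entering test and the ratio test of [2, (7) and (5)].

**Lemma 3.2 (Basis Comparison)** *Let $\mathbb B$ be a lex-feasible basis.*

*(a) A pivot from $\mathbb B$ returns* `null` *or a lex-feasible basis $\mathbb B'\sqsubset\mathbb B$.*

*(b) Every lex-feasible basis $\mathbb B'\sqsubset\mathbb B$ contains a column that improves $\mathbb B$.*

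**PROOF.** (a) Suppose that the pivot returns $\mathbb B'=(\mathbb B\cup\{e\})\setminus\{\ell\}$, and put

$$\xi=X(\mathbb B)_\ell/(-r_\ell)\succ0,\qquad X=X(\mathbb B)+r\xi .$$

Then $\bar AX=[b,I]$, and the rows of $X$ outside $\mathbb B'$ vanish. Hence $\bar A_{B'}$ is invertible, $X=X(\mathbb B')$, and the $d$ rows of $X$ in $\mathbb B'$ are linearly independent. Every row satisfies $X_j\succeq0$: this is clear if $r_j\ge0$, and it is the choice of $\ell$ if $r_j<0$. So $\mathbb B'$ is lex-feasible, and $X(\mathbb B')-X(\mathbb B)=r\xi\sqsubset0$ by (3).

(b) By (2),

$$0\sqsupset X(\mathbb B')-X(\mathbb B)=\sum_{h\in\mathbb B'\setminus\mathbb B}r(\mathbb B,h)\,X(\mathbb B')_h .$$

Some term is therefore negative. For that term, $r(\mathbb B,h)\sqsubset0$ by (3). □

## 4 Correctness of the Distributed Simplex Algorithm

### 4.1 Algorithm Definition

We recall the algorithm of [2], which we analyze in exact arithmetic. The state of an agent is a lex-feasible basis or `null`. It is initially $\mathbb B_M$, and a message is a copy of the sender's state. Agent $i$ updates as follows.

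1. If its own state or a received state is `null`, its new state is `null`.
2. Otherwise it sorts the columns of $\mathbb P^{[i]}$, of its own basis and of the received bases. While one of these columns improves its current basis, it pivots on such a column. It stops if a pivot returns `null`.

The local order is the restriction of the global one, so the agent can evaluate the tests of Section 3. Any rule may be used to choose among improving columns. By Lemma 3.2(a), each update terminates.

It remains to say how large $M$ must be. Let $\alpha(Z)$ denote the sum of the artificial rows of $Z$. The cost of an edge direction $r$ is $\bar c^{\,T}r=M\alpha(r)+\beta(r)$, where $\beta(r)$ is the contribution of the original columns.

**Assumption 4.1 (Large M)** *Every edge direction $r$ with $\alpha(r)\ne0$ satisfies $M|\alpha(r)|>|\beta(r)|$.* □

There are finitely many edge directions, and $\alpha(r)$ and $\beta(r)$ do not depend on $M$. The assumption therefore holds for all $M$ above a threshold determined by $A$ and $c$. It gives, for every edge direction $r$,

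$$r\sqsupset0\ \Rightarrow\ \alpha(r)\ge0,\qquad\qquad r\sqsubset0\ \Rightarrow\ \alpha(r)\le0. \tag{4}$$

### 4.2 Convergence Analysis

**Theorem 4.2 (Correctness)** *Let the agents run the Distributed Simplex algorithm under Assumptions 2.1 and 4.1. From some finite time $T_f$ on, all agents hold the same constant state. Moreover:*

*(i) If (1) has an optimal solution, this state is a lex-optimal basis $\mathbb B$. The artificial entries of $x(\mathbb B)$ vanish, and $x(\mathbb B)$ is the lexicographically smallest optimal solution of (1). If $\mathbb H$ contains a lex-feasible basis, then $\mathbb B$ is the smallest lex-feasible basis contained in $\mathbb H$.*

*(ii) If (1) is unbounded, this state is* `null`.

*(iii) If (1) is infeasible and has no descent ray, this state is a basis containing an artificial column whose variable is positive. If (1) is infeasible and has a descent ray, this state is* `null`.

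**PROOF.** *Agreement.* By Lemma 3.2(a), each agent's state can only descend in a finite totally ordered set. Hence all states are constant from some time $T_f$ on. If they are all `null`, the agents agree. Otherwise, let $\mathbb B$ be the largest final state and let $S$ be the set of agents holding it.

Suppose that $S$ is not the whole network. By Assumption 2.1, after $T_f$ some agent outside $S$ sends its state to an agent in $S$. That state is smaller than $\mathbb B$. It is thus either `null` or, by Lemma 3.2(b), a basis containing a column that improves $\mathbb B$. In both cases the recipient descends, a contradiction.

So every agent holds $\mathbb B$. Each column of $\mathbb H$ is examined after $T_f$ by its owner, so none improves $\mathbb B$. The common state is therefore `null` or a lex-optimal basis. We now read off what each outcome says about (1).

*The common state is* `null`. Some pivot must have met an edge direction $r\ge0$ with $r\sqsubset0$. These two inequalities force $\bar c^{\,T}r<0$. By (4) we have $\alpha(r)\le0$, so the artificial entries of $r$ vanish. Hence $r$ is a descent ray of (1).

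*The common state is a lex-optimal basis $\mathbb B$.* Suppose that $\bar AZ=0$, that $Z_h\succeq0$ for $h\in\mathbb H\setminus\mathbb B$, and that $Z_h=0$ for artificial $h\notin\mathbb B$. Then only directions $r(\mathbb B,h)\sqsupset0$ contribute to (2). By (3) and (4), respectively,

$$Z\sqsupseteq0\qquad\text{and}\qquad\alpha(Z)\succeq0. \tag{5}$$

We apply this to three choices of $Z$.

- A descent ray $Z$ would violate the first inequality, so there is none.
- If $x$ is feasible for (1), take $Z=x-x(\mathbb B)$. Then $\alpha(x(\mathbb B))\le0$, so the artificial entries of $x(\mathbb B)$ vanish, and $x(\mathbb B)\sqsubseteq x$. Thus, if (1) is feasible, $x(\mathbb B)$ is its lexicographically smallest optimal solution.
- If $\mathbb B'\subseteq\mathbb H$ is a lex-feasible basis, take $Z=X(\mathbb B')-X(\mathbb B)$. Then $\mathbb B\sqsubseteq\mathbb B'$ and $\alpha(X(\mathbb B))\preceq0$. Each artificial column of $\mathbb B$ would contribute a lex-positive row to this sum, so $\mathbb B\subseteq\mathbb H$.

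In particular, the common state is `null` exactly when (1) has a descent ray. A problem with an optimal solution has no such ray, which gives (i). An unbounded problem is feasible and has no optimal solution, so by the second item the state cannot be a basis. This gives (ii). Finally, if (1) is infeasible and the state is a basis $\mathbb B$, then $x(\mathbb B)$ has a positive artificial entry, since otherwise it would be feasible for (1). This gives (iii). □

**Remark 4.3 (Uniform Time Bound)** In the model of [2] with $N\ge2$, the time $T_f$ can be bounded independently of the execution. There are at most $NK$ state changes, where $K=\binom{n+d}{d}$. So one of the windows $[2kT_c,(2k+1)T_c]$, $0\le k\le NK$, contains none. Messages are processed on arrival, so the agreement argument applies within that window, and no state changes afterwards. Hence $T_f\le(2NK+1)T_c$. □

### 4.3 Discussion: Relation to the Earlier Proofs

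The proof in [2] measures progress by the cost $c^Tx+\sum_j\delta^jx_j$ of the basic solution, for a sufficiently small $\delta$. This number is the same for different bases of one degenerate vertex, whereas $X(\mathbb B)$ distinguishes them. Lemma 3.2 thus accounts for degenerate pivots and for agreement on the basis itself, with no small parameter. Its part (b), a single application of (2), takes the place of the reachability theorem.

The proof for constraints consensus [8, Theorem IV.4] starts from the monotonicity and locality axioms of abstract programs and propagates values along time-dependent paths. It yields equal bases when the minimal basis is unique. The version for linear programs in [9, Section 4.1] has a similar outline. To derive Theorem 4.2 in this way, one must first construct a value function that resolves both kinds of degeneracy. One must then verify the axioms and the uniqueness, and show that the local pivots compute that function. None of these steps occurs above. We never use the optimal value of a subproblem, and the network argument involves one message.

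## 5 Limits of the Big-M Initialization

The examples below explain the differences between Theorem 4.2 and the wording of [2, Theorem 5.1].

**Example 5.1 (Infeasibility with a Descent Ray)** The problem

$$\min\ -x_1\quad\text{s.t.}\quad 0\cdot x_1-x_2=1,\quad x\ge0$$

is infeasible. Its only lex-feasible basis is $\mathbb B_M$. The first column improves this basis and has a nonnegative edge direction, so all agents end in `null`. This contradicts part (iii) of [2, Theorem 5.1], according to which they end with bases containing artificial columns. □

The same failure occurs for every infeasible problem with a descent ray, whatever the value of $M$, because neither the agreement argument nor the first inequality of (5) uses Assumption 4.1. The proof in [2] takes the objective to be bounded in the infeasible case, which implicitly excludes these problems. The corresponding ambiguity of the centralized big-M method is well known [1, Chapter 3].

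**Example 5.2 (Size of M)** Fix $M>1$ and minimize $x\ge0$ subject to $x/(2M)=1$. The reduced cost of the only original column at $\mathbb B_M$ is $1/2$. The agents therefore keep an artificial variable equal to one, although the problem is solvable. No choice of $M$ based on $c$ alone can suffice. □

**Example 5.3 (Artificial Columns at Level Zero)** Minimize $x\ge0$ subject to $-x=0$. The problem is solvable, but $\mathbb B_M$ is its only lex-feasible basis. So the basis in part (i) may contain artificial columns, and infeasibility must be read from their values. □

The case left undecided by the algorithm can be settled by running the classical first phase of the simplex method alongside it.

**Corollary 5.4 (Complete Classification)** *Under Assumptions 2.1 and 4.1, let the agents also run a second copy of the algorithm, with $c$ replaced by $0$ and $M$ by $1$. In this copy each column keeps its original data as a label for identification and sorting. After a finite time, the second copy holds a common basis, and its basic solution has a positive artificial entry if and only if (1) is infeasible. If (1) is feasible, the first copy ends with an optimal solution, or with* `null` *when (1) is unbounded.*

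**PROOF.** With zero costs, Assumption 4.1 holds for $M=1$, there is no descent ray, and every feasible point is optimal. Apply Theorem 4.2 to both copies. □

## 6 Conclusions

We have derived the correctness of the Distributed Simplex algorithm from one total order on bases and one linear identity. Under joint strong connectivity the agents agree in finite time. For sufficiently large $M$, their common state is `null` exactly when a descent ray exists, and otherwise it gives an optimal solution or shows that the problem is infeasible. A second run with zero costs decides feasibility in all cases.
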